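# Minimax Loading Estimation and Spatial Prediction on Latent Low-dimensional Functional Structure with Merely Uncorrelated Nuggets

Claude

*Autonomous unpublished manuscript*

## Abstract

In spatio-temporal models the nugget effect is defined as uncorrelated noise, but the available convergence rates rely on independence, mixing or higher moments. We determine the minimax rates in the latent factor model of Chen, Yao and Chen (2017) when only the covariance of the nugget is restricted. With $p$ variables and signal strength $\lambda^2$, consistent estimation is possible if and only if $\lambda^2/p\to\infty$. Above this threshold we obtain the rates, up to constants, for the spatial loading space, the signal and prediction at a new location. The rate for the loading space contains a term with a new nonparametric exponent. Projected principal components miss this exponent at every fixed choice of sieve dimension. We attain it by shrinking the sieve coefficients along the leading directions of a residual covariance matrix. The procedure needs two singular value decompositions and one linear system.

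## 1 Introduction

Monitoring networks record many variables at many stations over long periods. Chen, Yao and Chen (2017), henceforth CYC, describe $p$ variables observed at $n$ sites and $T$ times by a small matrix factor with smooth spatial loadings, plus a nugget effect. With factor strength indices $\delta,\gamma\in[0,1]$, their Theorem 1 bounds the squared error of the spatial loading spaces by $n^{2\delta}p^{2\gamma}/T$. Their Theorems 2 and 4 give bounds for signal estimation and spatial prediction, both containing the term $n^\delta p^\gamma/T$. The model was developed further by Chen, Yun, Chen and Yao (2020).

Faster rates have since been found in related models. Zhang and Xia (2018) treat tensors with independent Gaussian noise. Yu, He, Kong and Zhang (2022) and Han, Chen, Yang and Zhang (2024) project along one mode before estimating another. For strong factors and serially independent Gaussian noise, the latter reach the squared error $1/(pT)$. Smooth loadings are exploited by the projected PCA of Fan, Liao and Wang (2016) and, for tensors with independent noise, by the iteratively projected SVD of Chen, Xia, Cai and Fan (2024). Recent work on weak factors allows dependent noise under mixing or higher-order moment conditions (Choi and Yuan, 2024; Hou, Gao and Tsay, 2026).

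All these results need more than uncorrelatedness, and the difference matters. Suppose that a common disturbance reaches each station through a random calibration error. The resulting noise is uncorrelated across stations, yet its sample cross-covariances do not vanish as $T$ grows.

In this paper we restrict only the first two moments of the nugget. Put $\lambda^2=n^{1-\delta}p^{1-\gamma}$, $N=\lambda^2T$ and $\eta=(p+T)/N$. For loading functions of smoothness $\kappa$, we show that consistency is possible exactly when $\lambda^2/p\to\infty$. The minimax squared error of the spatial loading space is then
$$
\min\Big\{\frac nN,\;N^{-\frac{\kappa}{\kappa+1}}\Big\}+\min\Big\{n\eta^2,\;\eta^{\frac{2\kappa+2}{\kappa+2}}\Big\}.
$$
The first term is the usual sieve rate, and it is unavoidable even with independent Gaussian noise. The second is the cost of dependence. Projected PCA can do no better than the exponent $2\kappa/(\kappa+1)$ in this term. We also find the minimax rates for the signal and for spatial prediction.

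Our first estimation step combines the sieve projection of Fan et al. (2016) with mode-wise projection, as in Chen et al. (2024). Its analysis uses the perturbation argument of Wedin (1972). The shrinkage in our second step resembles the Lava and spectral deconfounding transforms for regression (Chernozhukov, Hansen and Liao, 2017; Ćevid, Bühlmann and Meinshausen, 2020). What is new is the residual matrix that drives the shrinkage, the resulting rates and the matching lower bounds.

Section 2 gives the model, and Sections 3 and 4 define the estimators and the predictor. Section 5 states the results. The proofs are in the Appendix.

## 2 The Model

At distinct sites $s_1,\dots,s_n\in\mathcal S=(0,1)^2$ and times $t=1,\dots,T$ we observe
$$
y_t(s)=\xi_t(s)+\epsilon_t(s),\qquad \xi_t(s)=\lambda n^{-1/2}BX_t'a(s).\tag{1}
$$
Here $B$ is $p\times r$, the factor $X_t$ is $d\times r$ with rows $x_{tj}'$, and $a=(a_1,\dots,a_d)'$ holds the loading functions. The ranks $d$ and $r$ are fixed and known. As in the theory of CYC, there are no covariates.

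Let $A=n^{-1/2}(a_j(s_i))\in\mathbb R^{n\times d}$. We scale $A$, $B$ and the nugget to be of order one, so that $\lambda$ carries the signal strength. The setting of CYC corresponds to $\lambda^2=n^{1-\delta}p^{1-\gamma}$, but we allow any $\lambda>0$. Throughout,
$$
N=\lambda^2T,\qquad \eta=(p+T)/N .
$$

We identify $p\times T$ matrices with vectors in $\mathbb R^{pT}$. Let $Y$ be the $n\times pT$ matrix whose $i$th row is $(y_1(s_i),\dots,y_T(s_i))$, and define $\Xi$ and $E$ from $\xi$ and $\epsilon$ in the same way. Let $F$ be the $d\times pT$ matrix whose $j$th row is $B(x_{1j},\dots,x_{Tj})$. Then
$$
Y=\Xi+E,\qquad \Xi=\lambda AF,\qquad \xi(s):=(\xi_1(s),\dots,\xi_T(s))=\lambda n^{-1/2}F'a(s).
$$
For $w\in\mathbb R^n$, $Y(w)$ denotes $Y'w$ read as a $p\times T$ matrix, and likewise for $\Xi(w)$ and $E(w)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_M$ for the projection onto the column space of $M$.

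## 3 Estimation

Let $m$ be the largest integer strictly below the smoothness $\kappa$, and let $J$ be a power of 4. If $J<n$, cut $\mathcal S$ into $J$ equal squares, and let $\mathcal W_J\subset\mathbb R^n$ consist of the values at the sites of all piecewise polynomials of degree at most $m$. If $J\ge n$, let $\mathcal W_J=\mathbb R^n$. These spaces are nested, and $\Pi_J$ denotes the projection onto $\mathcal W_J$.

### 3.1 Estimation for the Variable Loading Space and the Latent Factors

Let $w_1,\dots,w_k$ be an orthonormal basis of $\mathcal W_{J_0}$, where $J_0$ is a constant specified in Appendix A.1. Let $\hat P_B$ project onto the $r$ leading left singular vectors of the $p\times kT$ matrix
$$
Z=(Y(w_1),\dots,Y(w_k)).
$$
Next form the $k\times pT$ matrix with rows $\hat P_BY(w_l)$. Let $\hat V=(\hat V_1,\dots,\hat V_d)$ hold its $d$ leading right singular vectors, and put $\hat P=\hat V\hat V'$. A column $\hat V_j$ is read as a $p\times T$ matrix in products such as $M\hat V_j'$.

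### 3.2 Estimation for the Spatial Loading Matrix and the Signal

The raw loadings $Y\hat V$ are contaminated, because the nugget may be aligned with the error in $\hat V$. To locate this contamination, define a norm on $p\times T$ matrices by
$$
|M|^2=\frac{\|\hat P_BM\|_F^2+\sum_{j=1}^d\|M\hat V_j'\|_F^2}{p+T}+\frac{\|M\|_F^2}{pT}.\tag{2}
$$
Let $S$ be the $n\times n$ Gram matrix of the residuals in this norm, so that
$$
w'Sw=|(I-\hat P)Y(w)|^2\qquad\text{for all }w\in\mathbb R^n.
$$

Let $J_2$ be the smallest power of 4 that is at least $N^{1/(\kappa+1)}$. Let $J_1$ be the smallest power of 4 that is at least $\min\{J_2,\eta^{-2/(\kappa+2)}\}$. With $Q=\Pi_{J_2}-\Pi_{J_1}$, our estimators are
$$
\hat A=\big(I+QSQ/J_1\big)^{-1}\,\Pi_{J_2}Y\hat V,\qquad \hat\Xi=\hat A\hat V'.\tag{3}
$$

The contamination can be large only in directions where $S$ is large. On the other hand, $w'Sw$ is bounded in probability for every fixed unit vector $w$. The true loadings are fixed, so they have little weight in those directions, and the shrinkage in (3) adds little bias.

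## 4 Prediction

To predict at $s_0\in\mathcal S$, take an open square in $\mathcal S$ that contains $s_0$ and has side
$$
h=\max\big\{C_1n^{-1/2},\;(N^{-1}+\eta^2)^{1/(2\kappa+2)}\big\},
$$
where $C_1$ is the constant in Lemma 3. Let $w_0\in\mathbb R^n$ be the weights that give the value at $s_0$ of the least squares polynomial of degree $m$ fitted to the sites in this square. The predictor is
$$
\hat\xi(s_0)=\hat P\,Y(w_0).\tag{4}
$$

## 5 Asymptotic properties

As in CYC, the distance between loading spaces is defined by $\mathcal D^2(\hat A,A)=1-d^{-1}\operatorname{tr}(P_{\hat A}P_A)$. An estimated space of dimension below $d$ is first completed arbitrarily. We use the losses
$$
\ell_1=\mathcal D^2(\hat A,A),\qquad \ell_2=\frac{\|\hat\Xi-\Xi\|_F^2}{N},\qquad \ell_3=\frac{n\|\hat\xi(s_0)-\xi(s_0)\|_F^2}{N}.
$$
Multiplying $\ell_2$ or $\ell_3$ by $\lambda^2/(np)$ gives the mean squared error per entry. Fix constants $L,K\ge1$.

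**Condition 1. Nugget.** $\mathbb E\,E=0$ and $\operatorname{Cov}(\operatorname{vec}E)\preceq I$.

**Condition 2. Factor strength.** The singular values of $A$, $B$, $T^{-1}\sum_tX_tX_t'$ and $T^{-1}\sum_tX_t'X_t$ lie in $[1/L,L]$.

**Condition 3. Hölder class.** The partial derivatives of each $a_j$ up to order $m$ are bounded by $L$. Those of order $m$ are $(\kappa-m)$-Hölder with constant $L$.

**Condition 4. Regular sites.** Every open axis-parallel square in $\mathcal S$ of side $h\ge Kn^{-1/2}$ contains between $nh^2/K$ and $Knh^2$ sites.

The factors are treated as fixed. Random factors are covered by conditioning, provided that Condition 1 holds given the factors. This is the case for a white nugget that is independent of the factors and has $\operatorname{Var}\epsilon_t(s)\preceq I$. Condition 3 is the smoothness condition of CYC.

Define
$$
\begin{aligned}
R_0&=\min\{n/N,\;N^{-\kappa/(\kappa+1)}\},\\
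R_1&=R_0+\min\{n\eta^2,\;\eta^{(2\kappa+2)/(\kappa+2)}\},\\
R_2&=R_0+\eta,\\
R_3&=n^{-\kappa}+N^{-\kappa/(\kappa+1)}+\eta^{2\kappa/(\kappa+1)}+\eta .
\end{aligned}
$$

Our first theorem concerns the loading space and the signal. It holds for any arrangement of the sites and any $T\ge1$.

**Theorem 1.** *Assume Conditions 1–3. For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,d,r,\kappa,L$, with the following property. If $\lambda^2\ge C_\varepsilon p$, then with probability at least $1-\varepsilon$ the estimators (3) satisfy*
$$
\ell_1\le C_\varepsilon R_1,\qquad \ell_2\le C_\varepsilon R_2 .
$$
*The first bound also holds for the rows of $\hat A$ and $A$ in any set of sites on which $A$ has $d$th singular value at least $1/L$.*

The second theorem concerns spatial prediction.

**Theorem 2.** *Assume Conditions 1–4 and $n\ge C_1^2$, and let $C_\varepsilon$ depend also on $K$. If $\lambda^2\ge C_\varepsilon p$, then for each $s_0\in\mathcal S$ the predictor (4) satisfies $\ell_3\le C_\varepsilon R_3$ with probability at least $1-\varepsilon$.*

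The next theorem shows that the rates are optimal, and that neither the threshold nor smoothness can be dropped. Infima are over all estimators. Suprema are over parameters satisfying Conditions 2 and 3, and over centered nuggets whose covariance is exactly the identity.

**Theorem 3.** *Assume Condition 4. There are positive constants $L_0,n_0,c$, depending only on $d,r,\kappa,K$, such that the following hold when $L\ge L_0$ and $\min(n,p,T)\ge n_0$.*

*(i) If $\lambda^2\ge p$, then $\inf\sup\mathbb P(\ell_i\ge cR_i)\ge1/3$ for $i=1,2,3$. For $i=3$ we assume that $s_0$ is at distance at least $n^{-1/2}/K$ from every site.*

*(ii) For every $\lambda$, $\inf\sup\mathbb P(\ell_i\ge c)\ge c\min\{1,p/\lambda^2\}$ for $i=1,2,3$.*

*(iii) If Condition 3 is replaced by continuity of $a$, then $\inf\sup\mathbb P(\ell_1\ge c)\ge c\min\{1,np/\lambda^2\}$.*

Finally, sieve projection alone does not attain $R_1$.

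**Proposition 1.** *In the setting of Theorem 3(i), let $d=r=1$ and $T\ge p$. For any nonrandom $J$, estimate $A$ by the leading left singular vector of $\Pi_JY$. Then some model satisfying Conditions 1–3 has*
$$
\mathbb P\big(\ell_1\ge c\min\{n\eta^2,\;\eta^{2\kappa/(\kappa+1)}\}\big)\ge c .
$$

For example, let $\kappa=1$, $\lambda^2=n$, $p=o(n)$ and $T\ge n^2$. Projected PCA then has worst-case squared error at least of order $n^{-1}$, whereas $R_1\asymp n^{-4/3}$.

**Remark 1 (comparison with CYC).** Let $\lambda^2=n^{1-\delta}p^{1-\gamma}$ and $n^{1-\delta}/p^\gamma\to\infty$. Since $R_1\le n/N+n\eta^2$,
$$
R_1\le\frac{n^{2\delta}p^{2\gamma}}{T}\Big(\frac1p+\frac2{nT}+\frac{2T}{np^2}\Big).\tag{5}
$$
As $n,p,T\to\infty$, this is of smaller order than the bound of CYC whenever $T=o(np^2)$. Their requirement $n^\delta p^\gamma=o(\sqrt T)$ is not needed.

For $\kappa\ge1$, the inequality $N^{-\kappa/(\kappa+1)}\le n^{-\kappa}+n/N$ shows that our mean squared prediction error is
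$$
O_p\Big(n^{-\kappa-\delta}p^{-\gamma}+\frac1{pT}+\frac1{nT}+\frac1{np}\Big).
$$
The terms $n^\delta p^\gamma/T$ and $1/T$ of their Theorem 4 are gone.

**Remark 2 (the remaining range).** Suppose that the loading bound of CYC tends to zero, and that either $\lambda^2=O(p)$ or this bound is $o(R_1)$. Then it cannot hold uniformly over white nuggets.

Indeed, in the second case (5) forces $T\ge p$. In both cases, our least favorable models with $d=r=1$ have a Gaussian MA(1) factor, a white nugget independent of it, and a loading function bounded away from zero. The proofs bound the error probability averaged over this factor. The discrepancy comes from Lemma 2 of CYC, which needs $T^{-1/2}$ convergence of sample cross-covariances of the nugget. This does not follow from the conditions they state.

A bound that is valid under extra assumptions can always be retained. Given another estimator $\check A$, put $t=(C_\varepsilon R_1)^{1/2}$. Return $\check A$ if $\mathcal D(\check A,\hat A)\le2t$, and $\hat A$ otherwise. On the event of Theorem 1, the error is at most $\min\{\mathcal D(\check A,A),3t\}$.

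**Remark 3 (when dependence costs nothing).** If $(p+T)^2\le N$, then $R_1\asymp R_0$, and $R_0$ is a lower bound already for independent Gaussian noise (Appendix A.4). For strong factors and $n\asymp p\asymp T$ we get $R_1\asymp n^{-\max\{2,\,3\kappa/(\kappa+1)\}}$. This compares with $n^{-1}$ in CYC, and with $n^{-2}$ in Han et al. (2024), who assume Gaussian noise but not smoothness.

Our tuning parameters use $\kappa$, $L$, $K$ and the order of $\lambda$. We do not study adaptation to these quantities.

## References

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21.

Chen, E. Y., Xia, D., Cai, C. and Fan, J. (2024). Semi-parametric tensor factor analysis by iteratively projected singular value decomposition. *J. R. Stat. Soc. B* 86. arXiv:2007.02404.

Chen, E. Y., Yun, X., Chen, R. and Yao, Q. (2020). Modeling multivariate spatial-temporal data with latent low-dimensional dynamics. arXiv:2002.01305.

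Chen, Y., Yao, Q. and Chen, R. (2017). Multivariate spatial-temporal prediction on latent low-dimensional functional structure with non-stationarity. arXiv:1710.06351.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. *Ann. Statist.* 44.

Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52. arXiv:2006.02611.

Hou, W., Gao, Z. and Tsay, R. S. (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

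Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

## Appendix A. Proofs

### A.1 Factor loadings

In A.1–A.3, constants $C$ may depend on $\varepsilon,d,r,\kappa,L$, and in A.3 also on $K$. The constant $C_\varepsilon$ is chosen last. The assumption $\lambda^2\ge C_\varepsilon p$ gives $pT\le N/C_\varepsilon$ and $\eta\le2/C_\varepsilon$.

For nonrandom $w$ and $M$ of suitable sizes, Condition 1 applied entry by entry gives
$$
\begin{gathered}
\mathbb E\langle E(w),M\rangle^2\le\|w\|^2\|M\|_F^2,\\
\mathbb E\|M'E(w)\|_F^2\le T\|w\|^2\|M\|_F^2,\qquad
\mathbb E\|E(w)M\|_F^2\le p\|w\|^2\|M\|_F^2 .
\end{gathered}\tag{6}
$$
Counting coefficients and using Taylor's theorem on each square,
$$
\dim\mathcal W_J\le C\min(J,n),\qquad \|(I-\Pi_J)A\|_F^2\le CJ^{-\kappa}\,1\{J<n\}.\tag{7}
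$$
Choose $J_0=J_0(d,\kappa,L)$ so that $\|(I-\Pi_{J_0})A\|_F\le1/(2L)$. With $O=(w_1,\dots,w_k)$, the matrix $O'A$ then has $d$ singular values in $[1/(2L),L]$.

By Condition 2, the eigenvalues of $FF'=\sum_tX_tB'BX_t'$ are of order $T$. Let $V=(V_1,\dots,V_d)$ be an orthonormal basis of the row space of $F$, and let $P=VV'$. Note that $P_BV_j=V_j$.

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-\varepsilon/2$ on which*
$$
\|\hat P_B-P_B\|_F+\|\hat P-P\|_F\le C\sqrt\eta\le\tfrac12,\qquad \hat P_B\hat V_j=\hat V_j\quad(j\le d).
$$

*Proof.* Write $Z=Z_0+Z_1$ as signal plus noise. We have
$$
Z_0Z_0'=\lambda^2B\Big(\sum_tX_t'A'OO'AX_t\Big)B'.
$$
So $Z_0$ has a singular value decomposition $U_1\Lambda U_2'$ of rank $r$, with $U_1U_1'=P_B$ and singular values of order $\sqrt N$. Call the smallest one $\sigma$.

By (6) and Markov's inequality, the event
$$
\mathcal G=\big\{\|Z_1\|_F^2\le CpT,\ \ \|U_1'Z_1\|_F^2+\|Z_1U_2\|_F^2\le C(p+T)\big\}
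$$
has probability at least $1-\varepsilon/2$. On $\mathcal G$, $\|Z_1\|\le\sigma/2$ if $C_\varepsilon$ is large.

Let $\hat P_R$ project onto the $r$ leading right singular vectors of $Z$. Put $x=\|(I-\hat P_B)U_1\|_F$ and $y=\|(I-\hat P_R)U_2\|_F$. We have
$$
(I-\hat P_B)U_1\Lambda=(I-\hat P_B)Z(I-\hat P_R)U_2-(I-\hat P_B)Z_1U_2 .
$$
Since $\|(I-\hat P_B)Z\|=\sigma_{r+1}(Z)\le\|Z_1\|$, this gives $\sigma x\le\sigma y/2+\|Z_1U_2\|_F$. By symmetry, $\sigma y\le\sigma x/2+\|U_1'Z_1\|_F$. Adding the two, we get $\|\hat P_B-P_B\|_F=\sqrt2\,x\le C\sqrt\eta$. Hence
$$
\|\hat P_BZ-Z_0\|_F\le\|(I-\hat P_B)Z_0\|_F+\|P_BZ_1\|_F+\|\hat P_B-P_B\|\,\|Z_1\|_F\le C\sqrt{p+T}.
$$

Rearrange $\hat P_BZ$ and $Z_0$ as $k\times pT$ matrices $M$ and $M_0=\lambda O'AF$. The matrix $M_0$ has the same row space as $F$, and its $d$ nonzero singular values are of order $\sqrt N$. As $M\hat P$ is a best rank-$d$ approximation of $M$,
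$$
\|M_0(I-\hat P)\|_F\le2\|M-M_0\|_F\le C\sqrt{p+T}.
$$
Thus $\|\hat P-P\|_F\le C\sqrt\eta$. For large $C_\varepsilon$ the matrix $M$ has rank at least $d$. Each $\hat V_j$ then lies in its row space, so $\hat P_B\hat V_j=\hat V_j$. ∎

The next lemma explains the choice of the norm (2).

**Lemma 2.** *On $\mathcal G$, every $M\in\mathbb R^{p\times T}$ satisfies*
$$
\|V'(I-\hat P)M\|\le C\sqrt N\,\eta\,|M|.\tag{8}
$$
*For every nonrandom $w$,*
$$
\mathbb E\big[1_{\mathcal G}|E(w)|^2\big]\le C\|w\|^2,\qquad \mathbb E\big[1_{\mathcal G}\,w'Sw\big]\le C\|w\|^2.\tag{9}
$$

*Proof.* Put $W_j=(I-\hat P)V_j$ and $D=(I-\hat P_B)P_B$. Both have Frobenius norm at most $C\sqrt\eta$. By Lemma 1, $(I-\hat P_B)W_j=(I-\hat P_B)V_j=DV_j$. Therefore
$$
W_j=\hat P_BW_j+D(\hat PV_j)+DW_j .
$$
The matrix $\hat PV_j$ is a combination of the $\hat V_l$ with coefficient vector of norm at most one. It follows that
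$$
|\langle M,W_j\rangle|\le C\sqrt\eta\,\|\hat P_BM\|_F+C\sqrt\eta\Big(\sum_l\|M\hat V_l'\|_F^2\Big)^{1/2}+C\eta\|M\|_F .
$$
Since $\sqrt{\eta(p+T)}=\sqrt N\eta$ and $pT\le N$, this proves (8).

Let $|M|_0$ be the norm (2) with $P_B,V_j$ in place of $\hat P_B,\hat V_j$. Write $\hat P_B=P_B+(\hat P_B-P_B)$ and $\hat V_j=P\hat V_j+(I-P)\hat V_j$. On $\mathcal G$ this gives
$$
|M|^2\le C|M|_0^2+\frac{C\eta\|M\|_F^2}{p+T}\le C|M|_0^2,
$$
because $\eta/(p+T)=1/N\le1/(pT)$. By (6), $\mathbb E|E(w)|_0^2\le(r+d+1)\|w\|^2$. This proves the first part of (9).

Next, $|M|\le C\|M\|_F/\sqrt{p+T}$ and $\|\hat PM\|_F\le\|\hat P_BM\|_F\le\sqrt{p+T}\,|M|$. Together they give $|(I-\hat P)M|\le C|M|$. For the signal,
$$
|(I-\hat P)\Xi(w)|\le\frac{C\sqrt\eta\,\sqrt N\,\|w\|}{\sqrt{p+T}}=C\|w\|.
$$
So $w'Sw\le C(\|w\|^2+|E(w)|^2)$ on $\mathcal G$, and the second part of (9) follows. ∎

### A.2 Spatial loading matrix and signal

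*Proof of Theorem 1.* Put
$$
A_*=\lambda AFV,\qquad H=\hat V'V,\qquad \Gamma=Y(I-\hat P)V .
$$
The matrix $A_*$ is nonrandom, has the same column space as $A$, and has singular values of order $\sqrt N$. On $\mathcal G$, $\|H^{-1}\|\le2$.

Computing $YV$ in two ways gives $Y\hat VH=A_*+EV-\Gamma$. Applying (8) to $M=(I-\hat P)Y(w)$ for every $w$ gives
$$
\Gamma\Gamma'\preceq CN\eta^2S\qquad\text{on }\mathcal G.\tag{10}
$$

Let $G=(I+QSQ/J_1)^{-1}$, so that $G\Pi_{J_2}=\Pi_{J_1}+GQ$. The error $\Psi=\hat AH-A_*$ equals
$$
\Psi=-(I-\Pi_{J_2})A_*+G\Pi_{J_2}EV-\Pi_{J_1}\Gamma-GQ\Gamma-(I-G)QA_* .\tag{11}
$$
We bound $\mathbb E[1_{\mathcal G}\|\cdot\|_F^2]$ for each term.

By (6), (7) and $\|G\|\le1$, the first two terms contribute at most
$$
CNJ_2^{-\kappa}1\{J_2<n\}+C\min(J_2,n)\le C\min(J_2,n)\le CNR_0 .
$$
By (9) and (10), the third contributes at most
$$
CN\eta^2\,\mathbb E[1_{\mathcal G}\operatorname{tr}(\Pi_{J_1}S)]\le CN\eta^2\min(J_1,n).
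$$

The last two terms vanish unless $J_1<\min(J_2,n)$, and in that case $J_1\ge\eta^{-2/(\kappa+2)}$. The inequality $x/(1+x)^2\le1/4$, applied to the eigenvalues of $QSQ/J_1$, gives
$$
G\,QSQ\,G\preceq\frac{J_1}4I,\qquad (I-G)^2\preceq\frac{QSQ}{4J_1}.
$$
Since $\Gamma$ has only $d$ columns, the first inequality and (10) give
$$
\|GQ\Gamma\|_F^2\le d\|GQ\Gamma\|^2\le CN\eta^2J_1\qquad\text{on }\mathcal G.
$$
Since $QA_*$ is nonrandom, the second inequality, (9) and (7) give
$$
\mathbb E\big[1_{\mathcal G}\|(I-G)QA_*\|_F^2\big]\le\frac{C\|QA_*\|_F^2}{J_1}\le CNJ_1^{-\kappa-1}\le CN\eta^2J_1 .
$$

As $J_1\le4\eta^{-2/(\kappa+2)}$, we have shown that $\mathbb E[1_{\mathcal G}\|\Psi\|_F^2]\le CNR_1$. By Markov's inequality, with probability at least $1-\varepsilon$ both $\mathcal G$ and $\|\Psi\|_F^2\le CNR_1$ hold. On this event,
$$
d\,\ell_1=\|(I-P_{\hat A})P_A\|_F^2\le\|\Psi\|_F^2/\sigma_d^2(A_*)\le CR_1 .
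$$
The same inequality applies to any subset of rows of the kind stated in the theorem.

For the signal, $\Xi=A_*V'$ and $\hat A=(A_*+\Psi)H^{-1}$. Hence
$$
\hat\Xi-\Xi=\Psi H^{-1}\hat V'+A_*H^{-1}\hat V'(I-P).
$$
So $\ell_2\le C(R_1+\eta)\le CR_2$, where we used $\eta\le1$ and $(2\kappa+2)/(\kappa+2)>1$. ∎

### A.3 Spatial prediction

**Lemma 3.** *Assume Condition 4 and fix a degree. There are constants $C_1$ and $c>0$ such that, for every open square $\mathcal Q\subset\mathcal S$ of side $h\ge C_1n^{-1/2}$ and every polynomial $q$ of at most that degree,*
$$
n^{-1}\sum_{s_i\in\mathcal Q}q(s_i)^2\ge c\int_{\mathcal Q}q^2 .
$$

*Proof.* Cut $\mathcal Q$ into $b^2$ equal squares. After rescaling $\mathcal Q$ to the unit square, the polynomials of unit $L_2$ norm are uniformly bounded and uniformly Lipschitz. So for a constant $b$, the lower Riemann sum of $q^2$ is at least half its integral. If $h\ge bKn^{-1/2}$, each small square contains at least $nh^2/(Kb^2)$ sites. Take $C_1=bK$ and $c=1/(2K)$. ∎

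*Proof of Theorem 2.* We have $h\le1$ when $C_\varepsilon$ is large. By Lemma 3, the Gram matrix of the rescaled monomials in the local fit is at least $cnh^2I$. Thus $w_0$ has at most $Knh^2$ nonzero entries, each of size at most $C/(nh^2)$. In particular, $\|w_0\|^2\le C/(nh^2)$.

The weights reproduce polynomials of degree $m$, so $\|\sum_iw_{0i}a(s_i)-a(s_0)\|\le Ch^\kappa$. Now write
$$
\hat\xi(s_0)-\xi(s_0)=\hat P\big(\Xi(w_0)-\xi(s_0)\big)-(I-\hat P)\xi(s_0)+\hat PE(w_0).
$$
On $\mathcal G$, the first two terms have squared norms at most $CNh^{2\kappa}/n$ and $CN\eta/n$. For the third, we use
$$
H'\hat V'E(w_0)=V'E(w_0)-V'(I-\hat P)E(w_0).
$$
With (6), (8) and (9), this gives $\mathbb E[1_{\mathcal G}\|\hat PE(w_0)\|_F^2]\le C(1+N\eta^2)/(nh^2)$. Therefore
$$
\mathbb E[1_{\mathcal G}\ell_3]\le C\{h^{2\kappa}+\eta+h^{-2}(N^{-1}+\eta^2)\}\le CR_3 ,
$$
and Markov's inequality completes the proof. ∎

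### A.4 Lower bounds

Constants now depend only on $d,r,\kappa,K$. Each loss is the square of a metric, and we call its value between two targets their *separation*. Any estimate has loss at least a quarter of the separation for one of the two targets. It suffices to prove a lower bound for each summand of $R_i$ separately.

**Loading functions.** Orthonormalize the first $d$ powers of the first coordinate, starting with the constant, in the empirical inner product of the sites. This gives $a^0$ with $a_1^0=1$, and its matrix $A_0$ satisfies $A_0'A_0=I$. By Lemma 3, for large $n$ these polynomials have bounded coefficients. By the same lemma, the rows of $A_0$ at sites in $(1/2,1)^2$ form a matrix with $d$th singular value at least $c$.

Fix a smooth $\psi:\mathbb R^2\to[0,1]$, supported in $(-1/2,1/2)^2$ and equal to 1 on $[-1/4,1/4]^2$. For $4Kn^{-1/2}\le h\le1$, the *bump* of side $h$ at $z\in\mathcal S$ is the positive multiple of $\psi((\cdot-z)/h)$ with empirical mean square one. By Condition 4, its height is of order $1/h$. We use two families $\phi=(\phi_1,\dots,\phi_J)'$:

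* The *grid family* has $J$ bumps of side $h=1/(2\sqrt J)$ tiling $(0,1/2)^2$. Here $J$ is a power of 4 with $J\le c_1n$, where $c_1=1/(64K^2)$.
* The *local family* has one bump of side $h$ at $s_0$, so $J=1$.

In both cases $\Phi=n^{-1/2}(\phi_k(s_i))$ has orthonormal columns. Consider $a=\alpha a^0+\Delta'\phi$, so that $A=\alpha A_0+\Phi\Delta$, where
$$
\tfrac12\le\alpha\le\tfrac32,\qquad \|\Delta\|_F\le\tfrac14,\qquad \max_{k,j}|\Delta_{kj}|\le(2h)^{\kappa+1}.\tag{12}
$$
Then $a$ satisfies Condition 3 with a constant $L_0$, and the singular values of $A$ lie in $[1/4,2]$.

For the grid family, $\Phi$ vanishes at the sites in $(1/2,1)^2$. Hence $\|\Phi z-Ax\|\ge\max\{c\|x\|,\|z\|-2\|x\|\}$ for all $x$ and $z$, which gives
$$
\|(I-P_A)\Phi z\|\ge c\|z\|.\tag{13}
$$
We combine this with the following inequality, valid for any $\bar A$ of rank $d$:
$$
\sqrt d\,\mathcal D(\bar A,A)\ge\|(I-P_A)\bar A\|_F/\|\bar A\|.\tag{14}
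$$
Both inequalities remain valid on any subset of order $n$ sites that itself satisfies Condition 4. The lower bounds for $\ell_1$ therefore also apply to the partitioned loading matrices of CYC for such subsets.

**Factors.** Fix $B^0$ with orthonormal columns, and $X^0$ with $T^{-1}\sum_t\operatorname{vec}X^0_t(\operatorname{vec}X^0_t)'=I$. A *random $B$* has independent $\mathcal N(0,1/p)$ entries. A *random $X$* has $dr$ independent coordinate series, each of the form $(u_t+u_{t-1})/\sqrt2$ with independent standard normal $u_t$. The covariance matrix of such a series has norm at most 2.

We build $F$ from $(B,X)$ and $F^*$ from $(B^*,X^*)$ in one of three ways. All random matrices in a scheme are independent.

| Scheme | $B,B^*$ | $X,X^*$ | Bound $v$ on the norm of $\operatorname{Cov}(\operatorname{vec}F^*)$ |
|---|---|---|---|
| I | both $B^0$ | random | $2$ |
| II | random | both $X^0$ | $dT/p$ |
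| III | random | random | $2r/p$ |

To verify the last column, let $X^{*(j)}=(x^*_{1j},\dots,x^*_{Tj})$ and write $\langle M,F^*\rangle=\sum_j\langle M_j,B^*X^{*(j)}\rangle$. In Schemes I and III, its variance is at most $2\sum_j\mathbb E\|B^{*\prime}M_j\|_F^2$. In Scheme II, its variance is $p^{-1}\|\sum_jM_jX^{*(j)\prime}\|_F^2\le(dT/p)\|M\|_F^2$.

If $\Omega\in\mathbb R^{n\times d}$ is independent of $F^*$, conditioning on $\Omega$ gives
$$
\mathbb E\,\Omega F^*=0,\qquad \operatorname{Cov}(\operatorname{vec}\Omega F^*)\preceq v\,\|\mathbb E\,\Omega\Omega'\|\,I.\tag{15}
$$

Let $\mathcal H$ be the event that $(B,X)$ and $(B^*,X^*)$ meet the requirements of Condition 2 with constant $L_0$, and that the $2d\times pT$ matrix stacking $F$ and $F^*$ has smallest singular value at least $\sqrt T/2$. As $\min(p,T)\to\infty$, in each scheme the following converge in probability:
$$
B'B\to I,\qquad T^{-1}\sum_tX_tX_t'\to rI,\qquad T^{-1}\sum_tX_t'X_t\to dI.
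$$
Also, $T^{-1}$ times the Gram matrix of the stacked rows tends to $rI_{2d}$. So $\mathbb P(\mathcal H)\ge0.99$ when $L_0$ and $n_0$ are large.

*Proof of Theorem 3(i).* Here $N\ge pT\ge n_0^2$ and $\eta\le2/n_0$.

*Step 1: terms that are present with Gaussian noise.* Take $(B^0,X^0)$, so that $FF'=rTI$, and independent standard normal nuggets. Let $\tau=c_2N^{-1/2}$ with $c_2$ small, and let $e_1$ be the first unit vector of $\mathbb R^d$.

Use the grid family with the largest $J\le\min\{c_1n,N^{1/(\kappa+1)}\}$. Take $\alpha=1$ and $\Delta=\tau ze_1'$ with $z\in\{0,1\}^J$, so that (12) holds. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives at least $2^{J/8}$ vectors $z$ at mutual Hamming distance at least $J/8$.

Their separations are at least $c\tau^2J\ge cR_0$. For $\ell_2$ this is immediate, and for $\ell_1$ it follows from (13) and (14). Their Kullback–Leibler divergences are at most $rc_2^2J/2$. By Fano's inequality, every test errs under some $z$ with probability at least
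$$
1-\frac{rc_2^2J/2+\log2}{(J/8)\log2}\ge\frac12 .
$$
This gives the term $R_0$ for $\ell_1$ and $\ell_2$.

For $\ell_3$, compare $a^0$ with $a^0+h^\kappa\psi((\cdot-s_0)/h)e_1$, where $h=n^{-1/2}/K$. They agree at all sites and have separation at least $cn^{-\kappa}$. This gives the term $n^{-\kappa}$.

Now let $h=N^{-1/(2\kappa+2)}$. If $h<4Kn^{-1/2}$, then $N^{-\kappa/(\kappa+1)}\le Cn^{-\kappa}$, and this term is already covered. Otherwise use the local family, and compare $a^0$ with $a^0+\tau\phi_1e_1$. The divergence is $rc_2^2/2$, so the total variation distance is below $1/5$ for small $c_2$. The separation is at least $c\tau^2h^{-2}\ge cN^{-\kappa/(\kappa+1)}$, which gives this term.

*Step 2: a nugget that can be rotated into the signal.* Put $\rho=c_0\eta$ with $c_0$ small. Take either of the following:

* the grid family with the largest $J\le\min\{c_1n,\rho^{-2/(\kappa+2)}\}$;
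* the local family with $h=\max\{\rho^{1/(\kappa+1)},4Kn^{-1/2}\}$.

In both cases $\rho J\le\rho^{\kappa/(\kappa+2)}$, which can be made as small as we wish.

Let $\zeta_0,\zeta_0^*,\zeta_{kj},\zeta^*_{kj}$, for $k\le J$ and $j\le d$, be independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This is the prior familiar from van Trees bounds. Set
$$
\alpha=1+\zeta_0/2,\qquad \Delta=\rho\sqrt J\,(\zeta_{kj}),\qquad \beta=\sqrt\rho\,\zeta_0^*,\qquad \Delta^*=\sqrt\rho\,(\zeta_{kj}^*).
$$
Let $a=\alpha a^0+\Delta'\phi$ and $\omega=\beta a^0+\Delta^{*\prime}\phi$, with matrices $A$ and $\Omega=\beta A_0+\Phi\Delta^*$. Then (12) holds, and $\|\Delta\|_F\le\sqrt d\,\rho J$.

Independently, use Scheme I if $T\ge p$ and Scheme II otherwise. In either case $\lambda^2v\eta\le4d$. Also $\mathbb E\,\Omega\Omega'\preceq(1+d)\rho I$. By (15), the covariance $\Sigma$ of $\lambda\Omega F^*$ is at most $I$ for small $c_0$.

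Let $E^\circ$ be an independent centered Gaussian array with covariance $I-\Sigma$, and put
$$
Y=\lambda AF+\big(\lambda\Omega F^*+E^\circ\big).
$$
The nugget in parentheses is independent of $(a,B,X)$. It has mean zero and covariance $I$.

Let $\theta=c_3\sqrt\rho$. Apply the rotation
$$
(x,x^*)\mapsto(x\cos\theta+x^*\sin\theta,\;-x\sin\theta+x^*\cos\theta)
$$
to $(\alpha,\beta)$, to $(\Delta,\Delta^*)$ and to the Gaussian pair of the scheme. Denote the results by bars. The pairs $(A,\Omega)$ and $(F,F^*)$ undergo the same rotation, so $Y$ is unchanged. The law of the Gaussian pair is also unchanged.

We show that the law of the remaining variables changes little. The density $\varpi$ of $(\alpha,\beta,\Delta,\Delta^*)$ is continuously differentiable with compact support, and rotations preserve Lebesgue measure. Integrating along the rotation, the $L_1$ distance between $\varpi$ and its rotated version is at most $\theta\,\mathbb E|\Upsilon|$. Here $\Upsilon$ is the derivative of $\log\varpi$ along the rotation. With $g=f'/f$,
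$$
\Upsilon=2\beta g(\zeta_0)-\frac{\alpha g(\zeta_0^*)}{\sqrt\rho}+\frac1{\sqrt{\rho J}}\sum_{k,j}\zeta^*_{kj}\,g(\zeta_{kj})-\sqrt{\rho J}\sum_{k,j}\zeta_{kj}\,g(\zeta^*_{kj}).
$$
The score $g$ has mean zero and variance $\pi^2$, and each sum has independent centered terms. Since $\rho J\le1$,
$$
\mathbb E|\Upsilon|\le C(\rho^{-1/2}+J\sqrt\rho)\le C\rho^{-1/2}.
$$
For small $c_3$, the joint laws of all the original and all the rotated variables are therefore within total variation distance $0.1$.

Suppose that the original and rotated targets have separation at least $4t$ with probability at least $0.95$. Both produce the same $Y$. So for any estimator, the two probabilities of a loss of at least $t$ sum to at least $0.95$. They differ by at most $0.1$, so the one for the original target is at least $0.42$.

After removing $\mathcal H^c$, some admissible value of $(a,B,X)$ has loss at least $t$ with probability above $1/3$. It remains to bound the separations.

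*Step 3: the separations.* Since $f\le1$, Markov's inequality shows that, with probability at least $0.96$, at least half of the $|\zeta^*_{kj}|$ exceed $0.01$. In that case $\|\Delta^*\|_F\ge\sqrt{\rho J}/150$. We work on the intersection of this event with $\mathcal H$, which has probability at least $0.95$.

For $\ell_1$, use the grid family. The matrix $\bar A=A\cos\theta+\Omega\sin\theta$ has rank $d$ and bounded norm, because $\theta\|\Omega\|\le C\rho\sqrt J$ is small. Moreover,
$$
(I-P_A)\bar A=\sin\theta\,(I-P_A)\Phi\,(\Delta^*-\beta\Delta/\alpha),
$$
and $\|\beta\Delta/\alpha\|_F\le2\sqrt\rho\,\|\Delta\|_F\le\|\Delta^*\|_F/2$. By (13) and (14),
$$
\mathcal D^2(\bar A,A)\ge c\rho^2J\ge c\min\{n\eta^2,\;\eta^{(2\kappa+2)/(\kappa+2)}\}.
$$

For the other two losses, the rotation gives
$$
\bar F'\bar a(s)-F'a(s)=\sin\theta\,\{F'\bar\omega(s)+F^{*\prime}\bar a(s)\}.
$$
It also preserves $\|a(s)\|^2+\|\omega(s)\|^2$. Hence, on $\mathcal H$,
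$$
T^{-1}\|\bar F'\bar a(s)-F'a(s)\|^2\ge c\rho\,\big(\|a(s)\|^2+\|\omega(s)\|^2\big).\tag{16}
$$
Averaging (16) over the sites shows that the separation in $\ell_2$ is at least $c\eta$.

For $\ell_3$, use the local family, in which $h$ is small when $n_0$ is large. We have $a_1(s_0)\ge1/2-C\rho/h\ge1/4$ and $\|\omega(s_0)\|\ge\sqrt\rho\,(c/h-C)\ge c'\sqrt\rho/h$. By (16), the separation is at least $c(\rho+\rho^2/h^2)$.

This gives the term $\eta$. If $h=\rho^{1/(\kappa+1)}$, it also gives $\eta^{2\kappa/(\kappa+1)}$. Otherwise $\eta^{2\kappa/(\kappa+1)}\le Cn^{-\kappa}$, which Step 1 covers. ∎

*Proof of Theorem 3(ii) and (iii).* Use Scheme III and the grid family with $J=1$. Draw $a$ and $a^*$ independently and uniformly from $\{a^0,\;a^0+\phi_1e_1/4\}$. Let $\chi$ be an independent Bernoulli variable with mean $q=\min\{1,p/(8r\lambda^2)\}$.

By (15), $\chi\lambda A^*F^*$ has covariance at most $I$. Add an independent Gaussian $E^\circ$ that makes the total covariance equal to $I$, and put
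$$
Y=\lambda AF+\big(\chi\lambda A^*F^*+E^\circ\big).
$$

The event $\{\chi=1,\ a\ne a^*\}\cap\mathcal H$ has probability at least $0.49q$. Exchanging starred and unstarred variables preserves their law and this event, and on this event it leaves $Y$ unchanged.

On the same event, the two targets have separation at least $c$ in all three losses. For $\ell_1$ this follows from (13) and (14). For $\ell_2$ and $\ell_3$ it follows from the definition of $\mathcal H$ and from $a_1\ge1$. Thus, with probability at least $q/5$, the parameter is admissible and the loss is at least $c/4$. This proves (ii).

For (iii), let $A$ and $A^*$ have independent entries $\pm n^{-1/2}$ with equal probabilities, and interpolate them by continuous functions. Now $\mathbb E\,A^*A^{*\prime}=(d/n)I$, so (15) allows $q=\min\{1,np/(2dr\lambda^2)\}$. The Gram matrix of $(A,A^*)$ tends to $I_{2d}$ in probability. Repeat the argument, replacing $\{a\ne a^*\}$ by the event that this Gram matrix is within $0.1$ of $I_{2d}$ in spectral norm. ∎

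### A.5 Projected principal components

*Proof of Proposition 1.* Let $k_J=\dim\mathcal W_J$. For $J<n$, Condition 4 shows that each of the $J$ squares holds at most $Cn/J$ sites, so at least $cJ$ squares are occupied. With (7), this gives $k_J\asymp\min(J,n)$.

*Bias.* Suppose that $J\le c_4n$ with $c_4$ small. Take a grid family of size $J'$ with $2k_J\le J'\le CJ$. Let $A=A_0+\tau\Phi z$, where $\tau=(J')^{-(\kappa+1)/2}/4$ and $z\in\{\pm1\}^{J'}$, so that (12) holds.

The average of $\|(I-\Pi_J)A\|^2$ over $z$ is at least $\tau^2(J'-k_J)\ge cJ^{-\kappa}$. The estimator lies in $\mathcal W_J$. Hence, for some $z$, we have $\ell_1\ge cJ^{-\kappa}$ with probability one.

*Contamination.* Take $a=1$, $X_t=1$, $\|B\|=1$ and $\epsilon_t(s_i)=\omega_iz_tB$. Here $\omega\sim\mathcal N(0,I_n)$. Independently, $z$ is uniform on the sphere of radius $\sqrt{T-1}$ in $\{z\in\mathbb R^T:\sum_tz_t=0\}$. Condition 1 holds.

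Write $\Pi_J\omega=uA+b$ with $b\perp A$, and put $\mu=N/(T-1)\asymp1/\eta$. Then
$$
(T-1)^{-1}\Pi_JYY'\Pi_J=\mu AA'+(uA+b)(uA+b)'.
$$
Let $\varphi$ be the angle between $A$ and the leading eigenvector of this matrix. Either $\varphi\ge\pi/4$, or
$$
\tan2\varphi=\frac{2|u|\,\|b\|}{\mu+u^2-\|b\|^2}\ge\frac{2|u|\,\|b\|}{\mu+u^2}.
$$
The variables $u\sim\mathcal N(0,1)$ and $\|b\|^2\sim\chi^2_{k_J-1}$ are independent. So with probability at least $c$, both $1\le|u|\le2$ and $\|b\|^2\ge(k_J-1)/2$ hold. On that event,
$$
\ell_1=\sin^2\varphi\ge c\min\{1,(k_J-1)\eta^2\}.
$$

If $k_J=1$, then $J$ is bounded and the bias bound suffices. If $J>c_4n$, the contamination bound gives $c\min\{1,n\eta^2\}$, which suffices since $\eta\le1$. In the remaining case, the larger of the two bounds is at least
$$
c\max\{J^{-\kappa},\,\min(1,J\eta^2)\}\ge c\,\eta^{2\kappa/(\kappa+1)}.\qquad ∎
$$
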